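# Iteration-complexity of alternating direction methods that tune their own block penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linearly constrained convex programs whose constraint is divided into $m$ blocks, and methods that solve the subproblems of the alternating direction method of multipliers (ADMM) with one penalty parameter per block. If $d_i$ and $w_i$ bound the $i$-th blocks of a primal solution and of a multiplier, the best fixed penalties give the ergodic error bound $\Delta/k$, where $\Delta=\sum_i d_iw_i$. These penalties depend on all the ratios $w_i/d_i$. We determine, up to logarithmic factors, the cost of not knowing them.

i) If one of the two bounds is known for each block, an explicit method with one pair of subproblems per iteration attains the error $(\Delta/k)(1+\sqrt{m/k})$, up to logarithmic factors, after a logarithmic number of iterations.

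ii) For blocks of large dimension, no randomized method based on these subproblems improves on this order, and no method that keeps the ratios of its penalties fixed improves on $\sqrt m\,\Delta/k$.

iii) For one-dimensional blocks, deterministic methods need $\Omega(m^{1/3})$ subproblems to minimize the sum of a nonnegative convex function and the $\ell_1$ norm within a factor of two.

iv) If neither bound is known, no dimension-free guarantee within logarithmic factors of $\Delta/k$ exists, even for $m=1$.

**Key words.** ADMM, penalty parameter, diagonal scaling, ergodic convergence, lower complexity bounds.

## 1 Introduction

The ADMM [11, 14] is a splitting scheme for the problem
$$\min\{f(y)+g(s): Cy+Ds=c\},\tag{1}$$
where $f$ and $g$ are proper closed convex functions. Monteiro and Svaiter [19] obtained an $O(1/k)$ ergodic bound for it by placing it in a block-decomposition version of the hybrid proximal extragradient method; see also [17]. Their bound involves the distance to the primal-dual solution set, in a norm that weights one component by the penalty parameter and the other by its reciprocal. The penalty that minimizes the bound is thus a ratio of two distances to an unknown solution.

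The difficulty grows when the constraint has $m$ blocks, such as the agents of a consensus problem or the rows of a quadratic program, and each block has its own penalty $\rho_i$. Let $d_i$ and $w_i$ bound the $i$-th blocks of $Ds^*$ and of a multiplier. After $k$ iterations, the objective error plus the $w$-weighted infeasibility is at most
$$\frac1{2k}\sum_{i=1}^m\Big(\rho_id_i^2+\frac{w_i^2}{\rho_i}\Big),\qquad\text{whose infimum over $\rho$ is }\ \frac{\Delta}{k},\quad \Delta:=\sum_{i=1}^md_iw_i .\tag{2}$$
Often one of $d_i$ and $w_i$ is available. A Lipschitz constant of $g$ provides $w_i$, and a bounded domain provides $d_i$. The other is rarely known, and a grid search over $m$ penalties has exponential cost.

In this paper, we ask how close to $\Delta/k$ a method can come when it chooses the penalties as it runs. The table gives the answer in the dimension-free setting. In its two middle rows, the $w_i$ and a bound on the single number $\Delta$ are given, but the $d_i$ are not.

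| Situation | Worst-case error after $k$ iterations |
|---|---|
| all $d_i$ and $w_i$ known | at most $\Delta/k$, by (2) |
| ratios of the penalties fixed in advance | $\Theta(\sqrt m\,\Delta/k)$ |
| penalties chosen adaptively | $(\Delta/k)(1+\sqrt{m/k})$, within a factor $O(\log 2m)$ |
| neither $d_i$ nor $w_i$ known | no bound within logarithmic factors of $\Delta/k$ |

Hence $m$ penalties can be learned, up to a logarithmic loss, in about $m$ iterations. The upper and lower bounds in the third row agree up to a constant when $\log m\lesssim k\le m^{1-\epsilon}$ for a fixed $\epsilon>0$.

The upper bound is attained by a method that solves the two ADMM subproblems once per iteration. It differs from the classical ADMM in how it updates the multiplier and the point at which the subproblems are centered. It needs no smoothness, strong convexity or separability, and each block may supply either $d_i$ or $w_i$. Knowledge of $\Delta$ can be replaced by an underestimate, which enters only through logarithms.

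Let us compare these results with earlier work. Adaptive penalties are an old topic; see [16] and [1, Section 3.4]. Rates for variable penalties appear in [15, 24]. They limit the total variation of the penalties and do not compare the method with the best ones. Metric selection under smoothness and strong convexity is studied in [13]. Recent proposals include multi-parameter rules for quadratic programs [25, 27] and schemes based on online learning [26, 28]. We know of no earlier guarantee relative to (2) for general convex $f$ and $g$, and of no lower bound for adaptive block penalties. For $m=1$, the order $1/k$ of our lower bound is due to Woodworth and Srebro [23]. Obstructions to tuning two scales at once are known in online and stochastic optimization [4, 9]; ours arises with an exact oracle.

The number of iterations needed for an error $\varepsilon\Delta$ is $m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1}$, up to logarithms. The exponent $1/3$ is familiar from reweighted least squares for flows and regression [5, 6, 7, 10]. We show that it extends to the general problem (1), and that it is optimal when $f$ is accessed only through its subproblem.

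The method borrows several ideas. It accumulates residuals as in dual averaging [21], and uses an exponential potential of the kind found in [12, 18]. The coupling of the two residuals in one potential is inspired by Sherman's area-convexity [22]. The rule that damps a step and then halves or doubles a parameter follows [3].

The remaining sections are arranged as follows. Section 2 states the assumptions and reviews the analysis for fixed penalties. Section 3 presents and analyzes the method. Section 4 specializes it to two classes of problems. Section 5 proves the lower bounds, and Section 6 lists what remains open.

### 1.1 Notation

All spaces are finite-dimensional inner product spaces, and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$. For $x\in\mathcal X$ and a positive vector $\rho\in\mathbb R^m$, the vectors $\rho x$ and $x/\rho$ have blocks $\rho_ix_i$ and $x_i/\rho_i$, and $\|x\|_\rho^2:=\sum_i\rho_i\|x_i\|^2$. Logarithms are natural, and $\log^+t:=\max\{0,\log t\}$.

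## 2 Technical background

This section has two subsections. The first describes the problem and the error measure. The second recalls the inequality behind the ergodic analysis of the ADMM.

### 2.1 The problem and the error measure

We consider (1) with $c\in\mathcal X$ and linear maps $C$, $D$ into $\mathcal X$, under the following assumptions:

**A.1)** $f$ and $g$ are proper closed convex functions, and there are a feasible pair $(y^*,s^*)$ with finite value $F^*$ and a vector $v^*\in\mathcal X$ such that
$$f(y)+g(s)+\langle v^*,Cy+Ds-c\rangle\ge F^*\qquad\forall (y,s);$$

**A.2)** $d_i\ge\|(Ds^*)_i\|$ and $w_i\ge\|v_i^*\|$ for $i=1,\dots,m$;

**A.3)** the subproblems (4) and (5) below always have solutions.

The error of a pair $(y,s)$ is measured by
$$\Phi(y,s):=f(y)+g(s)-F^*+\sum_{i=1}^m w_i\|(Cy+Ds-c)_i\| .\tag{3}$$

Three comments are in order. First, all methods below start at the origin. Other starting points are handled by translating $s$ and adding linear terms to $f$ and $g$.

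Second, with $r=Cy+Ds-c$, conditions A.1 and A.2 give $\Phi\ge\sum_i(w_i-\|v_i^*\|)\|r_i\|\ge0$. If $w_i\ge2\|v_i^*\|$ for all $i$, it follows that $\sum_iw_i\|r_i\|\le2\Phi$ and $|f(y)+g(s)-F^*|\le\Phi$.

Third, call $g$ *$w$-Lipschitz* if $|g(s)-g(s')|\le\sum_iw_i\|s_i-s_i'\|$ for all $s,s'\in\mathcal X$. Suppose that $D=-I$, that $g$ is $w$-Lipschitz and that (1) has a solution. Then a multiplier as in A.1 and A.2 exists, and
$$f(y)+g(Cy-c)-F^*\le\Phi(y,s).$$

### 2.2 The ADMM subproblems

Given a positive $\rho\in\mathbb R^m$ and $u,v\in\mathcal X$, a *sweep from $(\rho,u,v)$* computes
$$\tilde y\in\operatorname{argmin}_y\Big\{f(y)+\langle v,Cy\rangle+\tfrac12\|Cy-c-u\|_\rho^2\Big\},\tag{4}$$
$$\tilde s\in\operatorname{argmin}_s\Big\{g(s)+\langle v,Ds\rangle+\tfrac12\|C\tilde y+Ds-c\|_\rho^2\Big\},\tag{5}$$
together with
$$p:=C\tilde y+D\tilde s-c,\qquad q:=\rho(-D\tilde s-u),\qquad N:=\sum_i\Big(\rho_i\|p_i\|^2+\frac{\|q_i\|^2}{\rho_i}\Big).$$
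The classical ADMM keeps $\rho$ fixed and replaces $(u,v)$ by $(u+q/\rho,\,v+\rho p)$. The next two results are standard in substance [17, 19].

**Lemma 2.1.** *With $u^*:=-Ds^*$, every sweep satisfies*
$$f(\tilde y)+g(\tilde s)-F^*\le\langle q,u^*-u\rangle-\langle p,v\rangle-N/2.$$

*Proof.* Let $\tilde v=v+\rho p$. Since $C\tilde y-c-u=p+q/\rho$, the optimality conditions of (4) and (5) read $-C^*(\tilde v+q)\in\partial f(\tilde y)$ and $-D^*\tilde v\in\partial g(\tilde s)$. We add the subgradient inequalities at $y^*$ and $s^*$ and use $Cy^*-c=u^*$, obtaining
$$f(\tilde y)+g(\tilde s)-F^*\le-\langle\tilde v,p\rangle-\langle q,C\tilde y-Cy^*\rangle=\langle q,u^*-u\rangle-\langle p,v\rangle-N-\langle p,q\rangle .$$
It remains to note that $|\langle p,q\rangle|\le N/2$. ∎

Now consider $k$ sweeps, indexed by $j$, and weights $\lambda_j>0$. Define
$$\Lambda_k:=\sum_{j=1}^k\lambda_j,\qquad(\bar y^k,\bar s^k):=\frac1{\Lambda_k}\sum_{j=1}^k\lambda_j(\tilde y^j,\tilde s^j),\qquad(P,Q):=\sum_{j=1}^k\lambda_j(p^j,q^j).$$

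**Proposition 2.2.** *We have*
$$\Lambda_k\Phi(\bar y^k,\bar s^k)\le\sum_i\big(d_i\|Q_i\|+w_i\|P_i\|\big)-\sum_{j=1}^k\lambda_j\Big(\langle q^j,u^j\rangle+\langle p^j,v^j\rangle+\frac{N_j}2\Big).\tag{6}$$
*For the classical ADMM started at $(0,0)$, with all $\lambda_j=1$, the error $\Phi(\bar y^k,\bar s^k)$ is at most the first expression in (2).*

*Proof.* Inequality (6) follows from Lemma 2.1, convexity, A.2 and the identity $C\bar y^k+D\bar s^k-c=P/\Lambda_k$. For the classical ADMM, the last sum in (6) telescopes to $\frac12\sum_i(\|Q_i\|^2/\rho_i+\rho_i\|P_i\|^2)$. Maximizing over $\|Q_i\|$ and $\|P_i\|$ gives (2). ∎

If the $w_i$ are positive and $\Delta\le\bar\Delta$, the fixed penalties $\rho_i=\sqrt m\,w_i^2/\bar\Delta$ therefore yield
$$\Phi(\bar y^k,\bar s^k)\le\sqrt m\,\bar\Delta/k.\tag{7}$$

## 3 The self-tuning method

In this section, we state the method and derive its convergence rate. In addition to A.1–A.3, we assume:

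**A.4)** for some $\mathcal I\subset\{1,\dots,m\}$, the number $w_i$ is positive and known when $i\in\mathcal I$, and the number $d_i$ is positive and known when $i\notin\mathcal I$.

Given $\delta>0$, define for $a,b\in\mathcal X_i$, $\varphi>0$ and $\theta\in(0,1]$:
$$H(a):=\frac{\delta^2}{m^2}\cosh\|a\|,\qquad\Psi(a,b,\varphi):=\sqrt{\varphi^2+H(a)+2\|b\|^2},\qquad\kappa(\theta):=1+\log\frac1\theta .$$

---

**Self-tuning alternating direction method:**

0) Let $\delta>0$ be given. Set $a^0=b^0=0\in\mathcal X$, $\varphi_0=\delta/m$, $\theta_1=1$ and $k=1$.

1) For each $i$, compute
$$\psi_i=\Psi(a_i^{k-1},b_i^{k-1},\varphi_{k-1}),\qquad\xi_i=\frac{\nabla H(a_i^{k-1})}{2\psi_i},\qquad\zeta_i=\frac{2b_i^{k-1}}{\psi_i},$$
$$(\rho_i^k,u_i^k,v_i^k)=\begin{cases}\big(\theta_kw_i^2/\psi_i,\ \ \xi_i/w_i,\ \ w_i\zeta_i\big),&i\in\mathcal I,\\[2pt] \big(\psi_i/(\theta_kd_i^2),\ \ d_i\zeta_i,\ \ \xi_i/d_i\big),&i\notin\mathcal I.\end{cases}$$

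2) Perform a sweep from $(\rho^k,u^k,v^k)$, obtaining $\tilde y^k,\tilde s^k,p^k,q^k,N_k$, and set
$$(\alpha_i,\beta_i)=\begin{cases}(q_i^k/w_i,\ w_ip_i^k),&i\in\mathcal I,\\ (p_i^k/d_i,\ d_iq_i^k),&i\notin\mathcal I.\end{cases}$$

3) Set $\lambda_k=\min\{\theta_k/4,\ \kappa(\theta_k)/\max_i\|\alpha_i\|\}$, with $1/0=\infty$, and
$$a^k=a^{k-1}+\lambda_k\alpha,\qquad b^k=b^{k-1}+\lambda_k\beta,\qquad\varphi_k=\varphi_{k-1}+\frac{\lambda_kN_k}{8m}.$$

4) If $\lambda_k=\theta_k/4$, set $\theta_{k+1}=\min\{1,2\theta_k\}$; otherwise set $\theta_{k+1}=\theta_k/2$. Set $k\leftarrow k+1$ and go to step 1.

**end**

---

We call iteration $k$ *full* if $\lambda_k=\theta_k/4$, and *damped* otherwise. The number $\psi_i$ plays the role of the unknown product $d_iw_i$: if $\psi_i=d_iw_i$ and $\theta_k=1$, then $\rho_i^k$ is the optimal penalty $w_i/d_i$. The number $\varphi_k$ is a common lower bound for the $\psi_i$. We will show that it stays bounded and that damped iterations make it grow, so that few iterations are damped.

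The two cases in steps 1 and 2 lead to the same identities:
$$\langle q^k,u^k\rangle+\langle p^k,v^k\rangle=\langle\alpha,\xi\rangle+\langle\beta,\zeta\rangle,\qquad N_k=\sum_i\Big(\frac{\psi_i\|\alpha_i\|^2}{\theta_k}+\frac{\theta_k\|\beta_i\|^2}{\psi_i}\Big),\tag{8}$$
$$d_i\|Q_i\|+w_i\|P_i\|=d_iw_i\|a_i^k\|+\|b_i^k\|.\tag{9}$$

Our first result bounds the growth of $V_k:=\sum_i\Psi(a_i^k,b_i^k,\varphi_k)$.

**Lemma 3.1.** *For every $k\ge1$,*
$$V_k-V_{k-1}\le\lambda_k\big(\langle q^k,u^k\rangle+\langle p^k,v^k\rangle\big)+\tfrac38\lambda_kN_k .$$

*Proof.* Fix a block. Write $a,b,\varphi$ for the values before step 3, and drop the other indices.

The eigenvalues of the Hessian of $\cosh\|\cdot\|$ at a point of norm $r$ are $\cosh r$ and $(\sinh r)/r\le\cosh r$. Since $\lambda\|\alpha\|\le\kappa(\theta)$, the function $H$ is at most $\exp(\kappa(\theta))H(a)\le4H(a)/\theta$ on the segment from $a$ to $a+\lambda\alpha$. Taylor's formula and $H(a)\le\psi^2$ then give
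$$H(a+\lambda\alpha)\le H(a)+\lambda\langle\nabla H(a),\alpha\rangle+2\lambda^2\psi^2\|\alpha\|^2/\theta .$$
Using $\sqrt t\le\psi+(t-\psi^2)/(2\psi)$, we obtain
$$\Psi(a+\lambda\alpha,b+\lambda\beta,\varphi)-\psi\le\lambda\big(\langle\alpha,\xi\rangle+\langle\beta,\zeta\rangle\big)+\lambda^2\Big(\frac{\psi\|\alpha\|^2}{\theta}+\frac{\|\beta\|^2}{\psi}\Big).$$
By (8) and $\lambda\le\theta/4\le1/4$, the last terms sum over the blocks to at most $\lambda_kN_k/4$. Finally, $\Psi$ is 1-Lipschitz in $\varphi$, so the update of $\varphi$ adds at most $m(\varphi_k-\varphi_{k-1})=\lambda_kN_k/8$. ∎

The following quantities appear in the analysis only:
$$\Delta_\delta:=3\delta+2\Delta\log\Big(1+\frac{4m\Delta}{\delta}\Big),\qquad\ell:=\log\frac{\Delta_\delta}{\delta}>1 .\tag{10}$$

**Proposition 3.2.** *For every $k\ge1$, we have $\ \Lambda_k\Phi(\bar y^k,\bar s^k)+m\varphi_k\le\Delta_\delta$.*

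*Proof.* Combine (6), (9) and Lemma 3.1. Since $\sum_j\lambda_jN_j/8=m\varphi_k-\delta$ and $V_0=\sqrt2\,\delta$, we get
$$\Lambda_k\Phi(\bar y^k,\bar s^k)+m\varphi_k\le3\delta+\sum_i\Big(d_iw_i\|a_i^k\|+\|b_i^k\|-\Psi(a_i^k,b_i^k,\varphi_k)\Big).$$
The Cauchy–Schwarz inequality gives
$$\Psi(a,b,\varphi)\ge\|b\|+\sqrt{H(a)/2}\ge\|b\|+\frac{\delta}{2m}\exp(\|a\|/2).$$
Hence the $i$-th summand is at most
$$\sup_{r\ge0}\Big\{d_iw_ir-\frac\delta{2m}\exp(r/2)\Big\}\le2d_iw_i\log\Big(1+\frac{4md_iw_i}\delta\Big).$$
The result follows from $d_iw_i\le\Delta$. ∎

It remains to bound $\Lambda_k$ from below. We use the fact that $\tau\kappa(\tau)$ increases from $0$ to $1$ on $(0,1]$.

**Lemma 3.3.** *Let $k\ge16(\ell+\log2m)$ and $\tau_k:=\min\{1,\sqrt{k/(64m\ell)}\}$. Then $\Lambda_k\ge k\,\tau_k\kappa(\tau_k)/32$.*

*Proof.* In a damped iteration $j$, some block satisfies $\lambda_j\|\alpha_i\|=\kappa(\theta_j)$ and $\|\alpha_i\|>4\kappa(\theta_j)/\theta_j$. By (8) and $\psi_i\ge\varphi_{j-1}$, we have $\lambda_jN_j\ge4\varphi_{j-1}\kappa(\theta_j)^2/\theta_j^2$. On the other hand, Proposition 3.2 and $\Phi\ge0$ give $\varphi_k/\varphi_0\le\exp(\ell)$. Therefore
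$$\sum_{j\le k,\ j\text{ damped}}\log\Big(1+\frac{\kappa(\theta_j)^2}{2m\theta_j^2}\Big)\le\ell .\tag{11}$$

We first count the full iterations. By (11), each damped iteration has $\theta_j^{-2}\le2m\exp(\ell)$. Hence
$$\log_2(1/\theta_{k+1})\le1+\frac{\ell+\log2m}{2\log2}\le\frac k8.$$
A damped iteration increases $\log_2(1/\theta)$ by one, and a full iteration decreases it by at most one. So at least $7k/16$ of the first $k$ iterations are full.

Next let $\tau:=\tau_k\kappa(\tau_k)/2\le1/2$. We count the full iterations with $\theta_j<\tau$. The $\theta_j$ are powers of two and $\theta_1=1$, so the moves from $\theta$ to $2\theta$ are no more numerous than the moves from $2\theta$ to $\theta$. It thus suffices to count the damped iterations with $\theta_j<2\tau$. These satisfy
$$\kappa(\theta_j)\ge\kappa(2\tau)=\kappa(\tau_k)-\log\kappa(\tau_k)\ge\frac{\kappa(\tau_k)}2,\qquad\text{and so}\qquad\frac{\kappa(\theta_j)}{\theta_j}\ge\frac1{2\tau_k}.$$
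By (11) and $\log(1+1/t)\ge1/(1+t)$, their number is at most $\ell(1+8m\tau_k^2)\le3k/16$.

Consequently, at least $k/4$ iterations have $\lambda_j=\theta_j/4\ge\tau/4$. ∎

Proposition 3.2 and Lemma 3.3 give the main result of this section.

**Theorem 3.4.** *Assume A.1–A.4, and let $\Delta_\delta$ and $\ell$ be as in (10). For every $k\ge16(\ell+\log2m)$, the self-tuning method satisfies*
$$\Phi(\bar y^k,\bar s^k)\le\frac{32\Delta_\delta}{k\,\tau_k\kappa(\tau_k)}\le\frac{32\Delta_\delta}{k}\Big(1+8\sqrt{\frac{m\ell}{k}}\Big).$$

The method uses neither $\Delta$ nor a target accuracy. For any $\delta\le\Delta$, both $\Delta_\delta/\Delta$ and $\ell$ are $O(\log(2m\Delta/\delta))$. When a bound on $\Delta$ is available, the logarithms can be reduced.

**Corollary 3.5.** *Assume A.1–A.4 and $\Delta\le\bar\Delta$, where $\bar\Delta>0$, and take $\delta=\bar\Delta\log(1+4m)$. For every $k\ge16(2+\log2m)$,*
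$$\Phi(\bar y^k,\bar s^k)=O\left(\frac{\log 2m}{1+\log^+(m/k)}\cdot\frac{\bar\Delta}{k}\Big(1+\sqrt{\frac mk}\Big)\right),$$
*with an absolute constant.*

*Proof.* Here $\Delta_\delta\le5\delta$ and $\ell<2$. With $t=\min\{1,\sqrt{k/m}\}$, we have $\tau_k\ge t/12$. Hence $\tau_k\kappa(\tau_k)\ge t\kappa(t)/12$, where $\kappa(t)=1+\frac12\log^+(m/k)$. ∎

## 4 Two specific classes of problems

This section applies the method with $D=-I$ and $\mathcal I=\{1,\dots,m\}$. The first application shows that the term $\sqrt{m/k}$ disappears when $f$ is as regular as $g$.

**Proposition 4.1.** *Let $f,g:\mathcal X\to\mathbb R$ be convex and $w$-Lipschitz for a known positive $w$. Let $y^*$ minimize $f+g$, and let $\Delta=\sum_iw_i\|y_i^*\|$. Then the self-tuning method with $C=I$ and $c=0$ satisfies*
$$(f+g)(\bar y^k)-F^*\le4\Delta_\delta/k\qquad\forall k\ge1.$$

*Proof.* By the proof of Lemma 2.1, $-q^k$ is the sum of a subgradient of $f$ and a subgradient of $g$. Hence $\|\alpha_i\|\le2$. Every iteration is then full and $\Lambda_k=k/4$, so Proposition 3.2 gives the bound. ∎

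The second application is the minimization of a sum of norms over a closed convex set $Y$:
$$F^*=\min_{y\in Y}\sum_{i=1}^m\|(Cy-c)_i\|.\tag{12}$$
We take for $f$ the indicator function of $Y$, and let $g(s)=\sum_i\|s_i\|$ and $w_i=1$. Then (4) is a weighted least-squares problem over $Y$, and (5) has a closed-form solution.

**Proposition 4.2.** *Assume that $C(Y)$ is nonempty and closed and that $F^*>0$. Let $\delta=\min_{y\in Y}\|Cy-c\|$. For every $\varepsilon\in(0,1)$, the self-tuning method finds a point of $Y$ with value at most $(1+\varepsilon)F^*$ in*
$$O\big((m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1})\log2m\big)$$
*iterations.*

*Proof.* We may take $d_i=\|s_i^*\|$, so that $\Delta=F^*$. Since $\delta\le F^*\le\sqrt m\,\delta$, both $\Delta_\delta/F^*$ and $\ell$ are $O(\log2m)$. Now apply Theorem 3.4. ∎

For comparison, when $Y$ is affine and the blocks are one-dimensional, Ene and Vladu [10] obtain $O(m^{1/3}\varepsilon^{-2/3}\log(1/\varepsilon)+\varepsilon^{-2}\log m)$ iterations with a method designed for that case.

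## 5 Lower complexity bounds

This section has three subsections. The first constructs two problems that are hard to tell apart. The second uses them to establish the lower bounds in the table of Section 1. The third treats one-dimensional blocks.

Throughout, $C=I$, $D=-I$ and $c=0$, so that the problem is to minimize $f+g$. A *query* is a pair $(\rho,z)$, with $\rho\in\mathbb R^m$ positive and $z\in\mathcal X$. Its *answer* consists of the point
$$x=\operatorname{argmin}\Big\{f(\cdot)+\tfrac12\|\cdot-z\|_\rho^2\Big\}$$
and the value $f(x)$. A *method with budget $k$* knows $g$ completely, makes $k$ adaptively chosen queries, and outputs a pair $(\hat y,\hat s)$. It may be randomized, and its rules are arbitrary measurable maps. A sweep costs one query, with $z=u-v/\rho$.

We repeatedly use the following fact:

**(F)** if $f\ge\tilde f$, and the two functions agree at the point that $\tilde f$ returns for a query, then they give the same answer to that query.

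### 5.1 A pair of hard problems

Let $\mathcal X_i=\mathbb R^n\times\mathbb R^n$ and write $x_i=(x_i',x_i'')$. We call these $2m$ vectors of $\mathbb R^n$ the *rows* of $x$. Define
$$g(x):=\sum_{i=1}^m\|x_i''\|,\qquad K:=16k,\qquad L:=\sqrt{\frac m{8K}},\qquad\omega:=\frac L{2K^{3/2}},\qquad\eta:=\frac{\omega}{2L+m\sqrt K}.\tag{13}$$

Take orthonormal vectors $e_1,\dots,e_K\in\mathbb R^n$ and indices $i_1,\dots,i_K\in\{1,\dots,m\}$. Let $S_j(x):=K^{-1/2}\sum_i\langle x_i'',e_j\rangle$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{j=1}^Kc_jS_j(x)\Big|\le g(x)\quad\text{whenever all }|c_j|\le1.\tag{14}$$
Define the convex functions
$$h_j(x):=1-L\langle x_{i_j}',e_j\rangle+\sum_{r<j}S_r(x)+\tfrac12S_j(x)+\omega(K+1-j)\|x\|\quad(j\le K),$$
$$h_{K+1}(x):=1+\sum_{r\le K}S_r(x),\qquad f^{[t]}:=\max\{0,h_1,\dots,h_t\}.$$
The two problems have $f=f_0:=f^{[K]}$ and $f=f_1:=f^{[K+1]}$.

Maxima of pieces with hidden directions go back to [20], and the norm terms act like the wall function of [2]. The terms $S_j$ are what defeats long proximal steps. A step that reduces $h_t$ does so largely through $S_t$, which lowers the later pieces twice as fast and keeps them hidden.

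**Lemma 5.1.** *The following statements hold:*

*a) $f_0$ and $g$ are nonnegative and vanish at a common point $x^*$ such that*
$$\sum_i\|x_i^*\|\le\Delta_0:=4\sqrt2\,K\min\{1,\sqrt{K/m}\};$$
*if $i_1=\dots=i_K$, then $\Delta_0$ may be replaced by $4\sqrt2\,K/\sqrt m$;*

*b) $f_1+g$ attains its minimum value $1$ at the origin.*

*Proof.* Let $x^*$ have rows $(x^*)_i'=(2/L)\sum_{j:\,i_j=i}e_j$ and $(x^*)''_i=0$. Then $\|x^*\|=2\sqrt K/L$, so that $h_j(x^*)\le-1+\omega K\|x^*\|=0$ for $j\le K$. If the index $i$ occurs $n_i$ times, then
$$\sum_i\|x_i^*\|=\frac2L\sum_i\sqrt{n_i}\le\frac2L\min\{K,\sqrt{mK}\}=\Delta_0 .$$
If only one index occurs, the sum equals $2\sqrt K/L$. This proves a).

For b), note that $f_1(0)=1$, and that $h_{K+1}+g\ge1$ by (14). ∎

Call a block $i$ *stiff* for $\rho$ if $\rho_i\ge\rho_{i'}$ for at least $m/2$ indices $i'$. At least half of the blocks are stiff.

For $\zeta\in\mathbb R^n$, let $\zeta^\perp$ be its projection onto $\{e_1,\dots,e_K\}^\perp$. Call $z\in\mathcal X$ *$t$-generic* if each of its rows $\zeta$ satisfies $|\langle\zeta,e_j\rangle|\le\eta\|\zeta^\perp\|$ for $t\le j\le K$.

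**Lemma 5.2.** *Let $t\le K$. If $z$ is $t$-generic and $i_t$ is stiff for $\rho$, then $f^{[t]}$, $f_0$ and $f_1$ give the same answer to the query $(\rho,z)$.*

*Proof.* Let $x$ be the point returned by $f^{[t]}$. By (F), it suffices to show that $h_j(x)\le h_t(x)$ for $t<j\le K+1$. This is clear if $x=0$.

Otherwise, the optimality condition for $x$ gives
$$x_i=\frac{\rho_iz_i-\pi_i}{\rho_i+\nu},\qquad i=1,\dots,m.$$
Here $\nu\ge0$ comes from the norm terms, and $\pi$ is a combination, with weights $\mu_1,\dots,\mu_t\ge0$, of the gradients of the affine parts of $h_1,\dots,h_t$.

The rows of $\pi$ lie in the span of $e_1,\dots,e_t$. Thus, for a row $\zeta$ of $z_i$ and $t\le j\le K$,
$$\frac{\rho_i}{\rho_i+\nu}|\langle\zeta,e_j\rangle|\le\eta\,\frac{\rho_i}{\rho_i+\nu}\|\zeta^\perp\|\le\eta\|x\|.$$
For $j>t$, it follows that every row of $x$ has $e_j$-coordinate at most $\eta\|x\|$ in absolute value.

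Among $h_1,\dots,h_t$, only $h_t$ involves $e_t$. Hence
$$\langle x_{i_t}',e_t\rangle\le\eta\|x\|+\frac{\mu_tL}{\rho_{i_t}+\nu},\qquad S_t(x)\le\frac{m\eta\|x\|}{\sqrt K}-\frac{\mu_t}{2K}\sum_i\frac1{\rho_i+\nu}.$$
In $h_j-h_t$, the term $S_t$ has coefficient $1/2$. We conclude that
$$h_j(x)-h_t(x)\le\mu_t\Big(\frac{L^2}{\rho_{i_t}+\nu}-\frac1{4K}\sum_i\frac1{\rho_i+\nu}\Big)+\big((2L+m\sqrt K)\eta-\omega\big)\|x\|.$$
The first bracket is nonpositive because $i_t$ is stiff and $L^2=m/(8K)$. The second vanishes by (13). ∎

**Proposition 5.3.** *There is an absolute constant $c_0$ with the following property. Let $n\ge c_0m^2k^7$. Choose the orthonormal system $(e_j)$ and the indices $i_j$ independently and uniformly at random. Then, with probability at least $3/4$, any given method with budget $k$ receives the same answers from $f_0$ and $f_1$, and its output satisfies*
$$f_0(\hat y)+g(\hat y)\ge1 .$$
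*If all penalty vectors of the method are multiples of one vector fixed in advance, this also holds with $i_1=\dots=i_K$ equal to a stiff block of that vector.*

*Proof.* We may fix the random choices of the method. Define a reference run as follows, starting from $t_0=0$. At the $r$-th query, let $t_r$ be the first $t>t_{r-1}$ such that $i_t$ is stiff for that query. If there is no such $t<K$, set $t_r=K$ and abort the run. Otherwise, answer the query with $f^{[t_r]}$.

The $t_r$ are stopping times for the sequence $(e_j,i_j)$. The $r$-th query is determined by the pairs with $j\le t_{r-1}$, and the output by those with $j\le t_k$. Each new index is stiff with conditional probability at least $1/2$, so each increment $t_r-t_{r-1}$ has expectation at most $2$. By Markov's inequality, the run is aborted with probability at most $2k/K=1/8$.

Let $\zeta$ be a row of the point $z$ of the $r$-th query, or a row of $\hat y$ when $r=k+1$. Let $\zeta^\circ$ be its projection onto $\{e_j:j\le t_{r-1}\}^\perp$. Given the pairs with $j\le t_{r-1}$, each later $e_j$ is uniform on the unit sphere of this subspace. By Markov's inequality,
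$$\sum_{j>t_{r-1}}\langle\zeta,e_j\rangle^2\le\frac{\eta^2}2\|\zeta^\circ\|^2\tag{15}$$
fails with probability at most $2K/(\eta^2(n-K))$. There are $2m(k+1)$ rows to consider, and $\eta^{-2}=O(mk^5)$. For a suitable $c_0$, the probability that (15) fails for one of them is at most $1/8$.

Suppose that the run is not aborted and that (15) always holds. Since $\eta\le1$, inequality (15) gives $\|\zeta^\perp\|^2\ge\|\zeta^\circ\|^2/2$. Hence the $r$-th query point is $t_r$-generic and $\hat y$ is $K$-generic. By Lemma 5.2 and induction, the runs on $f_0$ and $f_1$ coincide with the reference run. Finally, (14) gives
$$f_0(\hat y)+g(\hat y)\ge h_K(\hat y)+g(\hat y)\ge1+(\omega-L\eta)\|\hat y\|\ge1.$$

For the last assertion, the same argument applies with $t_r=r$. ∎

### 5.2 The cost of unknown penalties

We now show that the rate of Section 3 is optimal up to a logarithmic factor.

**Theorem 5.4.** *Let $m,k\ge1$, $\bar\Delta>0$ and $n\ge c_0m^2k^7$, and let $g$ be as in (13). For every randomized method with budget $k$, there is a finite convex function $f$ such that A.1–A.3 hold with $w_i=1$ and $\Delta\le\bar\Delta$, and*
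$$\mathbb E\,\Phi(\hat y,\hat s)\ge\mathbb E\,(f+g)(\hat y)-F^*\ge\frac{\bar\Delta}{500k}\max\Big\{1,\sqrt{\frac mk}\Big\}.$$
*If all penalty vectors of the method are multiples of one vector fixed in advance, the right-hand side may be replaced by $\sqrt m\,\bar\Delta/(500k)$.*

*Proof.* Let $\sigma=\bar\Delta/\Delta_0$ and $f=\sigma f_0(\cdot/\sigma)$. This scaling leaves $g$ unchanged and maps queries to queries. By Lemma 5.1(a), $F^*=0$ and $\Delta\le\bar\Delta$.

By Proposition 5.3, the error averaged over $f_0$ and over the method is at least $3\sigma/4$. Some realization of $f_0$ therefore gives at least this expected error. Since $K=16k$, we have $\Delta_0\le363k\min\{1,\sqrt{k/m}\}$, which proves the first bound.

For the second, use the last assertions of Lemma 5.1(a) and Proposition 5.3. ∎

Together with (7), the second bound establishes the second row of the table in Section 1. It covers every rule that adapts a single scalar penalty after a fixed block scaling. The first bound and Corollary 3.5 establish the third row. For $k<16(2+\log2m)$, the bound (7) is already within a factor $O(\sqrt{\log2m})$ of the lower bound.

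The next result shows that A.4 cannot be dropped. It says that the Young inequality $\rho d^2/2+w^2/(2\rho)\ge dw$, which underlies (2), constrains every method.

**Theorem 5.5.** *Let $m=1$ and $n\ge c_0k^7$. Suppose that a randomized method with budget $k$, which is given neither $d$ nor $w$, satisfies $\mathbb E\,\Phi(\hat y,\hat s)\le M(d,w)/k$ for all problems and all $d,w\ge0$ for which A.1–A.3 hold. Then*
$$M(d,0)+M(0,w)\ge\frac{dw}{250}\qquad\forall d,w>0.\tag{16}$$
*The same conclusion holds for a method that only estimates $F^*$, with expected absolute error at most $M(d,w)/k$.*

*Proof.* Consider first $d=\Delta_0=64\sqrt2\,k$ and $w=2$. By Lemma 5.1, the problem with $f_0$ satisfies A.2 with the pair $(d,0)$. Since $g$ is 1-Lipschitz, the problem with $f_1$ satisfies A.2 with the pair $(0,2)$. Let $\Phi_0,\Phi_1\ge0$ be the corresponding errors.

On the event of Proposition 5.3, the two outputs agree, and
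$$\Phi_0=f_0(\hat y)+g(\hat s),\qquad\Phi_0+\|\hat y-\hat s\|\ge1.$$
Since $f_1\ge f_0$, it follows that
$$\Phi_1\ge\Phi_0-1+2\|\hat y-\hat s\|\ge1-\Phi_0 .$$
Hence $\mathbb E(\Phi_0+\Phi_1)\ge3/4$. The same holds for the errors of an estimate of $F^*$, because the two optimal values differ by $1$.

For general $d$ and $w$, scale as in Theorem 5.4 with $\sigma=d/\Delta_0$, and multiply all functions by $w/2$. The lower bound $3/4$ becomes $3dw/(8\Delta_0)\ge dw/(250k)$. ∎

Letting $d=w\to\infty$ in (16) rules out $M(d,w)=O(dw)$. It also rules out $(1+d)(1+w)$ multiplied by any power of $\log(2+d+w)$.

### 5.3 One-dimensional blocks

The preceding construction hides directions inside large blocks. We now show that the term $\sqrt m\,\Delta/k^{3/2}$ is also necessary for diagonal penalties on $\mathbb R^m$, for deterministic methods and $k\lesssim m^{1/3}$.

We need two facts about a subspace $E\subset\mathbb R^J$ of dimension at most $r$.

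**(S1)** The numbers $\max\{|\xi_i|:\xi\in E,\ \|\xi\|_1\le1\}$, $i\in J$, sum to at most $r$. Indeed, an Auerbach basis of $(E,\|\cdot\|_1)$ consists of unit vectors in which every $\xi$ has coefficients bounded by $\|\xi\|_1$.

**(S2)** For every $J'\subset J$, there is $\sigma\perp E$ supported on $J'$, with $\|\sigma\|_\infty\le1/2$ and with at least $|J'|-r$ entries equal to $\pm1/2$. Any vertex of the polytope defined by the first three conditions has the last property.

**Theorem 5.6.** *Let $\mathcal X=\mathbb R^m$ have one-dimensional blocks, and let $g=\|\cdot\|_1$, $\bar\Delta>0$ and $m\ge256(k+1)^3$. For every deterministic method with budget $k$, there is a nonnegative piecewise linear convex function $f$ such that*
$$F^*\le\bar\Delta,\qquad(f+g)(\hat y)\ge\frac{\sqrt m}{23(k+1)^{3/2}}\,\bar\Delta .$$
*In particular, every minimizer satisfies $\|y^*\|_1\le\bar\Delta$, and $(f+g)(\hat y)>2F^*$ if $k+1\le m^{1/3}/13$.*

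*Proof.* In this proof, let $K=k+1$, $n=\lfloor m/K\rfloor$ and $L=\sqrt n/8$. Then $L\ge2K$. Fix disjoint sets $J_1,\dots,J_K$ of $n$ coordinates each. Write $\|x\|_{(j)}:=\sum_{i\in J_j}|x_i|$, and let $\mathbf e_i$ denote the $i$-th coordinate vector.

We construct returned points $x^t$, indices $i_t\in J_t$ and affine functions $A_t=1+\langle\pi^t,\cdot\rangle$. Each slope $\pi^t$ vanishes outside the sets $J_j$ and has the following form:

- on $J_j$ with $j<t$, it equals $-\operatorname{sign}(x^j)$;
- on $J_t$, it equals $\gamma^t-L\mathbf e_{i_t}$, where $\|\gamma^t\|_\infty\le1/2$ and $\gamma^t_{i_t}=0$;
- on $J_j$ with $j>t$, it is a subgradient of $\|\cdot\|_{(j)}$ at $x^t$.

We also maintain the inequalities
$$L|x^t_{i_j}|\le\tfrac12\|x^t\|_{(j)}\qquad(t\le k,\ \ t\le j\le K).\tag{17}$$

*Step 1: answering a query.* Let $(\rho,z)$ be the $t$-th query. Let $E\subset\mathbb R^{J_t}$ be spanned by the restrictions to $J_t$ of $z$ and of the vectors $x^j$ and $\pi^j/\rho$, $j<t$. Then $\dim E\le2K$.

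By (S1), among the $\lceil n/2\rceil$ coordinates of $J_t$ with the largest penalties there is an $i_t$ such that
$$|\xi_{i_t}|\le\frac{4K}n\|\xi\|_1\qquad\forall\xi\in E.\tag{18}$$
Since $4KL/n\le2L^2/n\le1/2$, this gives (17) for the index $i_t$ and the earlier points.

Apply (S2) to the other $\lfloor n/2\rfloor$ coordinates of $J_t$. This yields $\sigma\perp E$ with $\|\sigma\|^2\ge n/16$ and $\|\sigma\|_1\le n/4$. Set $\gamma^t=\rho\sigma/\rho_{i_t}$. It satisfies $\|\gamma^t\|_\infty\le1/2$ by the choice of $i_t$.

The slope $\pi^t$ is now defined on $J_1\cup\dots\cup J_t$. Let
$$h(x):=1+\sum_{i\in J_1\cup\dots\cup J_t}\pi^t_ix_i+\sum_{j>t}\|x\|_{(j)},$$
and answer the query with $\max\{0,A_1,\dots,A_{t-1},h\}$. The optimality condition for the returned point reads
$$x^t=z-\sum_{j\le t}\mu_j\pi^j/\rho,$$
with weights $\mu_j\ge0$ and some $\pi^t\in\partial h(x^t)$. This completes the definition of $\pi^t$. Since $A_t(x^t)=h(x^t)$, the function $\max\{0,A_1,\dots,A_t\}$ satisfies the same optimality condition and gives the same answer.

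*Step 2: inequality (17) for $j=t$.* Put $\chi=\mu_t/\rho_{i_t}$ and $T=\|x^t\|_{(t)}$. On $J_t$, we have
$$x^t=\xi-\chi\sigma+\chi L\mathbf e_{i_t}\quad\text{for some }\xi\in E.$$
Taking the inner product with $\sigma$ gives $\chi n/16\le T/2$, that is, $\chi\le8T/n$. Hence $\|\xi\|_1\le T+\chi(n/4+L)\le4T$. By (18),
$$L|x^t_{i_t}|\le\frac{16KL+8L^2}{n}\,T\le\frac{16L^2}n\,T=\frac T4.$$

*Step 3: the final function.* After the method outputs $\hat y$, choose $i_K$ satisfying (18) for the span of the restrictions of $x^1,\dots,x^k,\hat y$ to $J_K$. Set $\gamma^K=0$ and $f=\max\{0,A_1,\dots,A_K\}$.

We claim that $A_j(x^t)\le A_t(x^t)$ for $j>t$. Compare the contributions of each set $J_r$ to the two sides.

- For $r<t$, they are equal.
- For $r=t$, the contribution to $A_j(x^t)$ is $-\|x^t\|_{(t)}$. By (17), the contribution to $A_t(x^t)$ is no smaller.
- For $r>t$, the contribution to $A_t(x^t)$ is $\|x^t\|_{(r)}$. The contribution to $A_j(x^t)$ is no larger. This follows from (17) if $r=j$, and otherwise from the fact that $\pi^j$ has entries in $[-1,1]$ on $J_r$.

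By (F), all the answers are therefore those of $f$.

The choice of $i_K$ gives $L|\hat y_{i_K}|\le\|\hat y\|_{(K)}$, and hence
$$(f+g)(\hat y)\ge A_K(\hat y)+\|\hat y\|_1\ge1.$$
On the other hand, $x^\circ=(2/L)\sum_t\mathbf e_{i_t}$ satisfies $A_t(x^\circ)\le-1+2K/L\le0$ for all $t$. Since $n\ge m/(2K)$, we get
$$F^*\le\|x^\circ\|_1=\frac{16K}{\sqrt n}\le\frac{23K^{3/2}}{\sqrt m}.$$
Scaling as in Theorem 5.4 completes the proof. ∎

## 6 Concluding remarks

We have determined, up to logarithmic factors, the dimension-free cost of choosing block penalties while solving the ADMM subproblems. When each block comes with a bound on either its primal or its dual part, the cost relative to (2) is the factor $1+\sqrt{m/k}$. When neither bound is available, a comparable guarantee is impossible.

Several questions remain.

- A factor of at most $O(\log2m)$ separates Corollary 3.5 from Theorem 5.4 when $k$ is close to $m$ or larger.
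- For one-dimensional blocks, our lower bound covers only deterministic methods and $k\lesssim m^{1/3}$.
- The lower bounds concern access to a general convex $f$ through its subproblem. They do not apply to algorithms that exploit an explicit description of $f$, as is available in linear regression.
- Our method changes the updates of $u$ and $v$ as well as the penalties. We do not know whether the same rate can be reached by changing only the penalties in the classical ADMM.
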